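\documentclass[letterpaper,10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\Tr{\mathrm{Tr}}
\def\ran{\mathrm{ran}\,}
\def\cW{\mathcal{W}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\bQ{\mathbf{Q}}
\def\bP{\mathbf{P}}
\def\sA{\mathsf{A}}
\def\sB{\mathsf{B}}

\title{\LARGE\bf A Support Theorem for the Posterior State of Nonlinear Quantum Stochastic Systems under Multichannel Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the set of states which a quantum filter can approach. The systems are oscillator networks with linear system-field coupling. Their Hamiltonian is a quadratic form plus the Weyl quantization of a function with a nonzero integrable Fourier transform. The linear part satisfies two rank conditions. These require at least two measured channels, and they hold for heterodyne detection, at any positive efficiency, of a variable through which the linear part is observable and controllable. Suppose that the linear part is strongly observable from the variables entering the nonlinearity, and that some coupled channel is not measured. We prove that, at every positive time and for every initial state, the trace norm support of the law of the posterior state consists of \emph{all} density operators. The nonlinearity can be arbitrarily weak and the noise arbitrarily strong. Under an excess noise condition, strong observability is also necessary. If, in the case of full support, the linear part is stable and two moment conditions hold, then almost every trajectory of the filter is dense in the state space. Its trace norm distance from the Gaussian mixtures then has the largest possible upper limit.
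\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

The state of an open quantum system, conditioned on continuous measurements of its output fields, is a random density operator $\rho_t$ governed by the Belavkin filtering equation \cite{B92,BVJ}. For a linear system with a Gaussian initial state, $\rho_t$ is Gaussian and has a nonrandom covariance matrix \cite{NY,WM}. It therefore stays on a finite-dimensional manifold, and its purity is fixed by the noise level and the detector efficiency, whatever the measurement record.

Vladimirov \cite{V16} rewrote the filtering equation in terms of the posterior quasi-characteristic function (QCF) and quasi-probability density function (QPDF). When the system-field coupling is linear, this separates the filter into a Kalman part and an integral operator, which comes from the Fourier transform $\Psi$ of the nonquadratic part of the Hamiltonian. He derived a Gaussian approximation, suggested multi-Gaussian ones, and left the error analysis open. Behind any such reduction lies a more basic question: which states can the filter approach once $\Psi\ne0$? One might expect a weak nonlinearity in a hot environment, seen through a poor detector, to produce only mixed and nearly classical states.

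In finite dimensions, the support theorem of Stroock and Varadhan \cite{SV} turns this question into a control problem. That approach was used by Barchielli and Paganoni \cite{BP} for invariant measures, and by Sarlette, Elouard and Rouchon \cite{SER} to find manifolds which confine the filter. Wu, Tong, Mao and Zhang \cite{WTMZ} design couplings for which a perfectly monitored finite-dimensional system explores all pure states. Fagnola and Mora \cite{FM} relate irreducibility of the averaged dynamics to the trajectories having a dense linear span, which is weaker than their being dense. For one mode with a polynomial Hamiltonian under homodyne detection, Emerson \cite{E} gives a formal classification of finite-dimensional filters, which shows when infinitely many directions are generated. For closed systems with external controls, Lloyd and Braunstein \cite{LB} observed that one nonlinearity makes Gaussian operations universal, and Beauchard and Pozzoli \cite{BPo} proved small-time approximate controllability of Schr\"odinger equations. We know of no earlier theorem which gives the full state space as the support of an infinite-dimensional quantum filter with fixed dynamics and imperfect detection.

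In the present paper, we prove such a theorem for the linearly coupled systems of \cite[Section V]{V16}, with any number of modes and any nonzero integrable $\Psi$. The linear part is subject to the rank conditions (A1), (A2) of Section~\ref{sec:rank}. The answer is governed by a notion of linear control theory, strong observability of the linear part from the variables which enter the nonlinearity. If this property holds and the detection is imperfect, then $\rho_t$ lies in any given trace norm neighbourhood of any density operator with positive probability, for all $t>0$ and all initial states (Theorem~\ref{th:main}). No feedback or external control is applied. Under an excess noise condition (A3), strong observability is necessary as well (Theorem~\ref{th:conv}). For stable systems with suitable moments, full support implies that a single trajectory is almost surely dense (Theorem~\ref{th:dense}).

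For example, take a chain of oscillators with inefficient heterodyne detection of the first position, and add a small Gaussian bump to the potential of one oscillator. The filter has full support for all initial states if and only if the bump is on the \emph{last} oscillator.

The proof treats the Fourier modes of the Hamiltonian as the controlled quantities. A shift of the record is equivalent to evaluating the nonquadratic part along a complex path in phase space, which multiplies these modes by exponentials. The effect resembles noiseless amplification by Gaussian postselection \cite{FC}. By Liouville's theorem, averages of the exponentials approximate arbitrary multipliers. We then enlarge the family of available operations step by step, in the spirit of the saturation method of Jurdjevic and Kupka \cite{JK} and its versions for stochastic partial differential equations \cite{GHM}.

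The paper is organized as follows. Sections~\ref{sec:sys} and \ref{sec:rank} give the model and the assumptions. Section~\ref{sec:shift} relates shifts of the record to complex translations. Sections~\ref{sec:mult} and \ref{sec:ins} use them to modulate the nonlinearity and to insert arbitrary operators into the evolution. Section~\ref{sec:supp} proves the support theorem and its converse. Section~\ref{sec:gauss} treats recurrence and Gaussian approximations, and Section~\ref{sec:conc} lists what remains open.

\section{SYSTEMS AND MEASUREMENTS BEING CONSIDERED}\label{sec:sys}

We use the notation of \cite{V16}. The vector $X$ of $n$ system variables acts irreducibly on a Hilbert space $\cH_0$ and satisfies $[X,X^\rT]=2i\Theta$, with $\Theta$ real, antisymmetric and nonsingular. The Weyl operators are $\cW_u:=\re^{iu^\rT X}$, $u\in\mR^n$. The input fields form an $m$-dimensional quantum Wiener process $W$ on a Fock space $\mathcal F$ with vacuum vector $\upsilon$ \cite{P}, and
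\[
\rd W\rd W^\rT=\Omega\,\rd t,\qquad \Omega:=I_m+iJ,\qquad J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}\otimes I_{m/2}.
\]
The vector of coupling operators is $NX$, with $N\in\mR^{m\times n}$, and the Hamiltonian is
\begin{equation}\label{h0}
h_0=\frac12X^\rT RX+\int_{\mR^d}\Psi(v)\cW_{S^\rT v}\,\rd v .
\end{equation}
Here, $R$ is real symmetric, $S\in\mR^{d\times n}$ satisfies $SS^\rT=I_d$, and $\Psi\in L^1(\mR^d)$ is Hermitian, that is, $\Psi(-v)=\overline{\Psi(v)}$. The nonlinearity thus depends on the variables $SX$. The notation $\Psi\neq0$ refers to $\Psi$ as an element of $L^1$.

The measured quadratures of the output field are selected by a matrix $F\in\mR^{r\times m}$ with $FJF^\rT=0$. An invertible transformation of the record allows us to assume $FF^\rT=I_r$. Put
\[
A:=2\Theta(R+N^\rT JN),\qquad B:=2\Theta N^\rT,\qquad C:=2FJN .
\]
Direct substitution gives
\begin{equation}\label{PR}
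A\Theta+\Theta A^\rT+BJB^\rT=0,\qquad \Theta C^\rT+BJF^\rT=0 .
\end{equation}
Thermal baths and detector losses are represented by additional unmeasured channels. The matrix $\Pi:=I_m-F^\rT F-J^\rT F^\rT FJ$ is the orthogonal projection onto the subspace $\ker F\cap\ker FJ$ of unmeasured channels. The detection is called \emph{imperfect} if $B\Pi\ne0$, and \emph{perfect} otherwise.

We work in the interaction picture with respect to the linear system, for which $\Psi=0$ \cite{NY}. Let $U(s)$ be its strongly continuous unitary evolution, and let $j_s(K):=U(s)^\dagger KU(s)$ for operators $K$ on $\cH_0$. The processes $X(s):=j_s(X)$ and $Z(s):=U(s)^\dagger FW(s)U(s)$ satisfy
\begin{equation}\label{lin}
\rd X=AX\rd s+B\rd W,\qquad \rd Z=CX\rd s+F\rd W .
\end{equation}
For $s'\le s$, we have $Z(s')=U(s)^\dagger FW(s')U(s)$. Hence $Z$ is self-commuting, and $Z(s')$ commutes with $j_s(K)$.

Fix $t>0$. For $g\in L^2([0,t];\mR^m)$, write $W(g):=\int_0^tg^\rT\rd W$, so that $[W(g),W(g')]=2i\int g^\rT Jg'$. The self-adjoint operators $\alpha^\rT X(0)+W(g)$ will be called \emph{linear forms}. Their unitary exponentials depend strongly continuously on $(\alpha,g)\in\mR^n\times L^2$. Commutators of linear forms are understood in the Weyl sense:
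\begin{equation}\label{Weyl}
[P,Q]=2i\gamma\quad\Longrightarrow\quad \re^{-iQ}P\re^{iQ}=P-2\gamma .
\end{equation}

Fix also an initial state $\varpi$ and a purification $\psi_0\in\cH_0\otimes\cH_0'$ of it. Put $\xi_0:=\psi_0\otimes\upsilon\in\cH:=\cH_0\otimes\cH_0'\otimes\mathcal F$. With a \emph{multiplier} $a\in L^\infty([0,t]\times\mR^d)$ we associate the Dyson series
\begin{equation}\label{Dyson}
D_a:=\sum_{k\ge0}(-i)^k\int_{0<s_1<\dots<s_k<t}\int_{(\mR^d)^k}\Big(\prod_{l=1}^k a(s_l,v_l)\Psi(v_l)\Big)\,\re^{iv_k^\rT SX(s_k)}\cdots\re^{iv_1^\rT SX(s_1)}\,\rd v\,\rd s .
\end{equation}
Its $k$th term has norm at most $(t\|a\|_\infty\|\Psi\|_1)^k/k!$. The evolution of the nonlinear system is $U(t)D_1$, corresponding to $a\equiv1$.

Diagonalization of the commuting process $FW$ on $[0,t]$ identifies $\cH$ with $L^2(\bQ;\cH_0\otimes\cH')$. Here, $\bQ$ is the Wiener measure on records $\omega\in C([0,t];\mR^r)$, and $\cH'$ collects the remaining degrees of freedom. For $\xi\in\cH$, let $\sigma[\xi](\omega)$ be the partial trace over $\cH'$ of $|\psi\rangle\langle\psi|$, where $\psi=(U(t)\xi)(\omega)$. This random positive trace class operator is characterized by
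\begin{equation}\label{sigma}
\langle\xi,\phi(Z)j_t(K)\xi\rangle=\int\phi\,\Tr(\sigma[\xi]K)\,\rd\bQ
\end{equation}
for bounded measurable $\phi$ and bounded $K$. The unnormalized filter is $\sigma:=\sigma[D_1\xi_0]$. The physical law of the record is $\bP:=(\Tr\,\sigma)\bQ$, the posterior state is $\rho_t:=\sigma/\Tr\,\sigma$, and the posterior QCF is $\Phi(t,u):=\Tr(\rho_t\cW_u)$.

Let $\mathrm{supp}\,\rho_t$ denote the support of the law of $\rho_t$ under $\bP$ in the trace norm $\|\cdot\|_1$. It generates the closed cone
\[
\cS:=\{c\varrho:\ c\ge0,\ \varrho\in\mathrm{supp}\,\rho_t\}.
\]
A vector $\xi\in\cH$ is called \emph{attainable} if $\sigma[\xi]\in\cS$ holds $\bQ$-almost surely. In particular, $D_1\xi_0$ is attainable. We will use the following closure property.

\begin{itemize}
\item[(L)] If the $\xi_k$ are attainable and $\|\chi(Z)(\xi_k-\xi)\|\to0$ for a bounded measurable function $\chi>0$, then $\xi$ is attainable.
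\end{itemize}

Indeed, a subsequence of $(U(t)\xi_k)(\omega)$ converges to $(U(t)\xi)(\omega)$ for almost all $\omega$, and $\cS$ is closed. The case $\chi=1$ shows that norm limits of attainable vectors are attainable.

\section{RANK CONDITIONS ON THE LINEAR PART}\label{sec:rank}

Consider the following classical control system, of the kind found in linear smoothing theory. It has state $(x,\lambda)\in\mR^{2n}$ and input $f\in L^2([0,t];\mR^r)$:
\begin{equation}\label{ctrl}
\dot x=Ax+Bg,\qquad \dot\lambda=-A^\rT\lambda-C^\rT f,\qquad g:=B^\rT\lambda+F^\rT f .
\end{equation}
Its matrices, and its transfer functions from $f$ to $Sx$ and $S\Theta\lambda$, are
\[
\sA:=\begin{bmatrix}A&BB^\rT\\0&-A^\rT\end{bmatrix},\qquad
\sB:=\begin{bmatrix}BF^\rT\\-C^\rT\end{bmatrix},\qquad
\begin{bmatrix}G_1(\zeta)\\G_2(\zeta)\end{bmatrix}:=\begin{bmatrix}S&0\\0&S\Theta\end{bmatrix}(\zeta I-\sA)^{-1}\sB .
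\]
We impose two conditions, neither of which involves $\Psi$.

\begin{itemize}
\item[(A1)] The pair $(\sA,\sB)$ is controllable.
\item[(A2)] There is a real polynomial vector $\pi(\zeta)$ with $G_2\pi\equiv0$ and $G_1\pi\not\equiv0$.
\end{itemize}

Condition (A2) says that appending $G_1$ to $G_2$ increases the rank over the rational functions. Condition (A1) implies that $(A,C)$ is observable and that $G_2\not\equiv0$, so the two conditions together force $r\ge2$.

Both conditions hold if $(A,C)$ is observable and $(A,BF^\rT|_{\ker C^\rT})$ is controllable. In that case, inputs with values in $\ker C^\rT$ keep $\lambda=0$ and steer $x$ anywhere, while the equation for $\lambda$ is controllable by itself. A suitable constant $\pi\in\ker C^\rT$ satisfies (A2).

The basic example is heterodyne detection of a variable $c^\rT X$ with efficiency $\eta\in(0,1]$. It uses three channels, with coupling operators $c^\rT X$ times $\sqrt{\eta/2}$, $\sqrt{\eta/2}$ and $\sqrt{1-\eta}$. These give
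\begin{equation}\label{het}
\begin{gathered}
\rd Z_1=\sqrt{2\eta}\,c^\rT X\rd s+\rd W_1,\qquad \rd Z_2=\rd W_5,\\
B\rd W=2\Theta c\,\big(\sqrt{\eta/2}\,(\rd W_4+\rd W_5)+\sqrt{1-\eta}\,\rd W_6\big).
\end{gathered}
\end{equation}
Thus (A1) and (A2) hold if $(A,c^\rT)$ is observable and $(A,\Theta c)$ is controllable. This remains true in the presence of any further unmeasured linear channels, with $A$ the resulting drift matrix.

Finally, let $\cV$ be the largest subspace of $\mR^n$ such that
\[
\cV\subset\ker S,\qquad A\cV\subset\cV+\ran B .
\]
It consists of the initial values of those solutions of $\dot x=Ax+Bg$, with arbitrary input $g$, for which $Sx\equiv0$. The triple $(A,B,S)$ is called \emph{strongly observable} if $\cV=\{0\}$; see \cite{TSH}. This is automatic when $d=n$.

\section{SHIFTS OF THE RECORD AND COMPLEX TRANSLATIONS}\label{sec:shift}

A \emph{loop} is a solution of (\ref{ctrl}) whose state vanishes at times $0$ and $t$. We encode the state by
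\[
z(s):=x(s)-i\Theta\lambda(s)\in\mC^n ,
\]
which is a real linear bijection from $\mR^{2n}$ to $\mC^n$. Under (A1), any solutions prescribed on finitely many disjoint closed subintervals or points of $(0,t)$ can be joined into a loop.

With a loop we associate the closed operator
\[
T:=\re^{-\|g\|^2/4}\,\re^{-iW(Jg)/2}\,\re^{W(g)/2},
\]
where $\|g\|$ is the $L^2$ norm. Its domain is that of the self-adjoint operator $\re^{W(g)/2}$.

\begin{thm}\label{th:shift}
For every loop, the following statements hold.
\begin{itemize}
\item[(a)] $T\xi_0=\xi_0$.
\item[(b)] For $u\in\mR^n$ and $s\in[0,t]$, the operator $j_s(\cW_u)$ preserves the domain of $T$, and on this domain
\[
Tj_s(\cW_u)=\re^{iu^\rT z(s)}j_s(\cW_u)T .
\]
If $z(s)=0$, then $j_s(K)$ preserves the domain and commutes with $T$ for every bounded $K$.
\item[(c)] If $\xi$ is attainable and belongs to the domain of $T$, then $T\xi$ is attainable.\hfill$\square$
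\end{itemize}
\end{thm}

\begin{IEEEproof}
Put $P:=W(g)$ and $P':=W(Jg)$, so that $[P',P]=2i\|g\|^2$. Since $\Omega(g-iJg)=0$, the operator $P-iP'$ annihilates the vacuum. On exponential vectors, $T$ coincides with $\re^{(P-iP')/2}$, which proves (a).

By (\ref{lin}) and (\ref{ctrl}), $\rd(\lambda^\rT X)=g^\rT\rd W-f^\rT\rd Z$. Therefore,
\begin{equation}\label{PZ}
P=\lambda(s)^\rT X(s)+\int_0^sf^\rT\rd Z+\int_s^tg^\rT\rd W,\qquad\text{and in particular}\qquad P=\int_0^tf^\rT\rd Z .
\end{equation}
The two integrals in the first expression commute with $X(s)$. Also, $[P',W(g')]=2i\int g^\rT g'$ for every $g'$. Together with the solution of (\ref{lin}), this yields
\begin{equation}\label{comm}
[P,u^\rT X(s)]=2i\lambda(s)^\rT\Theta u,\qquad [P',X(s)]=2ix(s),\qquad [P',Z(s)]=2ih(s),
\end{equation}
where $h(s):=\int_0^s(Cx+Fg)$. By (\ref{Weyl}), moving $\re^{P/2}$ and $\re^{-iP'/2}$ to the right of $j_s(\cW_u)$ produces the factors $\re^{u^\rT\Theta\lambda(s)}$ and $\re^{iu^\rT x(s)}$. Their product is $\re^{iu^\rT z(s)}$.

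If $z(s)=0$, the unitary groups generated by $P$ and $P'$ commute with all $j_s(\cW_u)$. They then commute with every $j_s(K)$, because the Weyl operators generate all bounded operators on $\cH_0$. This proves (b).

Since $z(t)=0$, both $P$ and $P'$ commute with $j_t(K)$. By (\ref{comm}), $\re^{iP'/2}Z\re^{-iP'/2}=Z-h$, and by (\ref{PZ}), $P$ is a function of the record. Hence
\[
\langle T\xi,\phi(Z)j_t(K)T\xi\rangle=\re^{-\|g\|^2/2}\int\phi(\omega-h)\,\re^{\int f^\rT\rd\omega}\,\Tr(\sigma[\xi](\omega)K)\,\bQ(\rd\omega).
\]
As $\dot h\in L^2$, the Cameron--Martin theorem and (\ref{sigma}) give
\[
\sigma[T\xi](\omega)=\kappa(\omega)\,\sigma[\xi](\omega+h)
\]
almost surely, with a scalar function $\kappa>0$. The shift preserves $\bQ$-null sets and $\cS$ is a cone, so (c) follows.
\end{IEEEproof}

\section{MODULATION OF THE NONQUADRATIC HAMILTONIAN}\label{sec:mult}

A multiplier $a$ is called attainable if the vector $D_a\xi_0$ is attainable. The next theorem shows that the Fourier modes of the nonlinearity can be given arbitrary time-varying complex amplitudes without leaving the cone $\cS$.

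\begin{thm}\label{th:mult}
Under (A1) and (A2), every multiplier $a\in L^\infty([0,t]\times\mR^d)$ is attainable.\hfill$\square$
\end{thm}

\begin{IEEEproof}
The multiplier $1$ is attainable, and we have two rules for producing further ones.

First, if $a$ is attainable and $a'(s,v):=a(s,v)\re^{iv^\rT Sz(s)}$ is bounded for some loop, then $a'$ is attainable. Indeed, apply Theorem~\ref{th:shift}(a),(b) to the integrands in (\ref{Dyson}). Both series converge absolutely and $T$ is closed, so $TD_a\xi_0=D_{a'}\xi_0$. Theorem~\ref{th:shift}(c) now applies.

Second, the weak$^*$ limit $a$ of a bounded sequence of attainable multipliers $a_l$ is attainable. For each $k$, the tensor powers $a_l^{\otimes k}$ converge weak$^*$ to $a^{\otimes k}$. In the $k$th term of $D_{a_l}\xi_0$, they are integrated against a fixed Bochner integrable function. Approximating that function by simple functions shows that the term converges in norm. The bound following (\ref{Dyson}) then gives $D_{a_l}\xi_0\to D_a\xi_0$.

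\emph{Step 1: switching the nonlinearity off.} Let $I\subset[0,t]$ be a finite union of closed intervals. Define $\varphi=0$ on $I$ and at $0,t$, and put
\[
\varphi(s):=\exp\Big(-\frac1{(s-\alpha)(\beta-s)}\Big)
\]
on each component $(\alpha,\beta)$ of $(0,t)\setminus I$. With $\partial:=\rd/\rd s$ and $\pi$ from (A2), the functions
\[
f:=\det(\partial I_{2n}-\sA)\,\pi(\partial)\varphi,\qquad
\begin{bmatrix}x\\\lambda\end{bmatrix}:=\mathrm{adj}(\partial I_{2n}-\sA)\,\sB\,\pi(\partial)\varphi
\]
form a loop. It satisfies $S\Theta\lambda=0$ and $Sx=p(\partial)\varphi$, where $p$ is a nonzero polynomial vector.

On $(\alpha,\beta)$, the function $Sx$ is analytic. It does not vanish identically there, since otherwise $\varphi$ would solve a nontrivial linear differential equation with zero Cauchy data at $\alpha$. Thus $Sz=Sx$ is real, vanishes on $I$, and is nonzero almost everywhere off $I$. Scaling the loop shows that $\re^{ikv^\rT Sx(s)}$ is attainable for every $k$. By the Riemann--Lebesgue lemma, these multipliers converge weak$^*$ to the indicator $1_I(s)$, which is therefore attainable.

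\emph{Step 2: prescribing the translation.} Let $b\in L^\infty(\mR^d)$ be such that $1_I(s)b(v)$ is attainable for all $I$ as above. Let $\mathcal Y=\mR^d$; if $b$ has compact support, we also allow $\mathcal Y=\mC^d$. We claim that $b(v)c(s,v)$ is attainable whenever $s\mapsto c(s,\cdot)$ is a step function with values in the convex hull of $0$ and the exponentials $v\mapsto\re^{iv^\rT y}$, $y\in\mathcal Y$.

Convex combinations are weak$^*$ limits under rapid switching in time. It therefore suffices to consider $c=1_I(s)\re^{iv^\rT y(s)}$ with a step function $y$. Choose $I_k\subset I\cap(0,t)$ to be a finite union of disjoint closed intervals of length at most $1/k$, with $y$ constant on each of them and with the measure of $I\setminus I_k$ tending to zero. On each of these intervals, take the solution of (\ref{ctrl}) with $f=0$ which starts at $z=S^\rT y$. Join the pieces into a loop $z_k$.

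Then $Sz_k-y\to0$ uniformly on $I_k$. If $y$ is real, then $\lambda=0$ on $I_k$, so $z_k$ is real there. For either choice of $\mathcal Y$, the multipliers
\[
1_{I_k}(s)\,b(v)\,\re^{iv^\rT Sz_k(s)}
\]
are consequently uniformly bounded, whatever the size of $z_k$ off $I_k$. They are attainable by the first rule and converge weak$^*$ to $bc$. This proves the claim.

\emph{Step 3: convexity.} The compactly supported function $b_l(v):=\prod_{k=1}^d\max(0,1-|v_k|/l)$ is the characteristic function of a probability distribution. It is thus a bounded pointwise limit of convex combinations of exponentials with real $y$. By Step 2 with $b=1$, all the multipliers $1_Ib_l$ are attainable. We can now apply Step 2 with $b=b_l$ and $\mathcal Y=\mC^d$.

On the cube $[-l,l]^d$, the uniformly closed convex hull of $\{\re^{iv^\rT y}:y\in\mC^d\}$ contains every continuous function $c$ with $c(0)=1$. Otherwise, the Hahn--Banach theorem would give a complex measure $\mu$ on the cube with
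\[
\sup_{y\in\mC^d}\mathrm{Re}\int\re^{iv^\rT y}\mu(\rd v)<\mathrm{Re}\int c\,\rd\mu .
\]
The integral on the left is an entire function of $y$ whose real part is bounded above, so it is constant. Then $\mu$ is a point mass at the origin, and the two sides are equal, which is a contradiction.

Hence $b_lc$ is attainable for all $c(s,v)$ which are step functions of $s$ and continuous in $v$, with $c(s,0)=1$. Any multiplier $a$ is a bounded almost everywhere limit of such functions on $[0,t]\times[-l,l]^d$. Therefore $b_la$ is attainable, and it remains to let $l\to\infty$.
\end{IEEEproof}

\section{INSERTION OF SYSTEM OPERATORS}\label{sec:ins}

A set $\cM$ of bounded operators on $\cH_0$ is called \emph{admissible} if the vectors
\begin{equation}\label{ins}
j_{s_k}(K_k)\cdots j_{s_1}(K_1)\xi_0,\qquad 0\le s_1\le\dots\le s_k\le t,\quad K_1,\dots,K_k\in\cM,
\end{equation}
are attainable for all $k\ge0$. They describe the linear system interrupted by instantaneous operations. By strong continuity, it suffices to check distinct times in $(0,t)$.

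\begin{thm}\label{th:ins}
Suppose that (A1), (A2) hold, $\Psi\ne0$, and $(A,B,S)$ is strongly observable. Then the set of all bounded operators on $\cH_0$ is admissible.\hfill$\square$
\end{thm}

\begin{IEEEproof}
For $b\in L^\infty(\mR^d)$, put $H_b:=\int b(v)\Psi(v)\cW_{S^\rT v}\rd v$. Apply Theorem~\ref{th:mult} to
\[
a(s,v)=\epsilon^{-1}\sum_l1_{[s_l,s_l+\epsilon]}(s)\,b^{(l)}(v)
\]
and let $\epsilon\to0$. This shows that the operators $\re^{-iH_b}$ form an admissible set. By Zorn's lemma, they lie in a maximal admissible set $\cM$. Maximality implies that $\cM$ contains the scalars and is closed under products and strong limits of sequences.

\emph{Step 1: $\re^{i\theta\cos(u^\rT X)}\in\cM$ for $u\in\ran S^\rT$ and $\theta\in\mR$.} Let $\psi_1,\psi_2,\dots$ be a Hermite basis of $\cH_0$, and fix $k$. Consider the real subspace of $\cH_0^k$ formed by the vectors $(H_b\psi_1,\dots,H_b\psi_k)$ with Hermitian $b$. Let $(\phi_1,\dots,\phi_k)$ be orthogonal to it in the real part of the inner product. Define the real analytic functions
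\[
\ell(v):=\sum_{l=1}^k\langle\phi_l,\cW_{S^\rT v}\psi_l\rangle,\qquad \tilde\ell(v):=\ell(v)+\overline{\ell(-v)} .
\]
Orthogonality means that $\int b\Psi\tilde\ell=0$ for all bounded Hermitian $b$. By complex linearity, this holds for all bounded $b$. So $\tilde\ell$ vanishes on a set of positive measure, and hence everywhere. It follows that
\[
\mathrm{Re}\sum_l\langle\phi_l,\cos(v^\rT SX)\psi_l\rangle=\tfrac12\mathrm{Re}\,\tilde\ell(v)=0\qquad\text{for all }v .
\]
Thus $(\cos(u^\rT X)\psi_l)_{l\le k}$ lies in the closure of the subspace. Since $k$ is arbitrary, a sequence of self-adjoint operators $H_b$ converges to $-\theta\cos(u^\rT X)$ on every $\psi_l$. Convergence on a common core implies strong convergence of the unitary groups \cite[Theorems VIII.21, VIII.25]{RS}, which proves the assertion.

\emph{Step 2: $\exp(c\cW_u)\in\cM$ for $u\in\ran S^\rT$ and $c\in\mC$.} Let $u\ne0$ and $\nu\in\mC\setminus\{0\}$, and put
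\[
K_\nu:=\exp\big(\tfrac{i\theta}2(\nu\cW_u+\nu^{-1}\cW_{-u})\big).
\]
Consider a vector (\ref{ins}) with distinct interior times and factors in $\cM\cup\{K_\nu\}$. Replacing each $K_\nu$ by the operator $\re^{i\theta\cos(u^\rT X)}$ of Step 1 gives an attainable vector. Choose a loop with $\re^{iu^\rT z}=\nu$ at the times of these factors and $z=0$ at the other insertion times. By Theorem~\ref{th:shift}(a),(b) and the exponential series, $T$ maps the attainable vector back to the original one. Hence $K_\nu\in\cM$ by Theorem~\ref{th:shift}(c) and maximality. Now let $\theta\to0$ with $i\theta\nu/2=c$ fixed.

\emph{Step 3: using the linear dynamics.} Call a subspace $E\subset\mR^n$ \emph{good} if $\exp(c\cW_u)\in\cM$ for all $u\in E$ and $c\in\mC$. We show that if $E$ is good, then so is
\[
E':=E+A^\rT(E\cap\ker B^\rT).
\]
The logarithmic series and the identity $\cW_u^k=\cW_{ku}$ give $I+c\cW_u\in\cM$ for $u\in E$ and $|c|<1$. Take $u_0\in E$, a nonzero $u\in E\cap\ker B^\rT$, and $|c|<1/2$. It suffices to prove that
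\[
K:=I+c\cW_{u_0+A^\rT u}\in\cM ,
\]
because $(I+c'\cW_w/k)^k\to\exp(c'\cW_w)$ for all $c'$ and $w$.

We use induction on the number of factors $K$ in a vector (\ref{ins}) with distinct interior times and factors in $\cM\cup\{K\}$. Write the vector as $\xi=Lj_s(K)\xi'$, where $L$ is the product of the later insertions. For small $\tau>0$, introduce the unitary operators
\[
w_1:=\re^{i(u_0+u/\tau)^\rT X(s+\tau)},\qquad w_2:=\re^{-iu^\rT X(s)/\tau}.
\]
Since $u^\rT B=0$, the Weyl relations and (\ref{lin}) give $w_1w_2=\re^{i\vartheta_\tau}\re^{iQ_\tau}$, where $\vartheta_\tau\in\mR$ and
\[
Q_\tau:=u_0^\rT X(s+\tau)+\frac1\tau\int_s^{s+\tau}u^\rT AX(s')\,\rd s' .
\]
The coefficients of this linear form converge to those of $(u_0+A^\rT u)^\rT X(s)$ as $\tau\to0$. By the induction hypothesis, the vector
\begin{align}
\xi_\tau&:=L\,(I+2c\re^{-i\vartheta_\tau}w_1)(I+\tfrac12w_2)\xi'\nonumber\\
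&\phantom{:}=L(I+c\re^{iQ_\tau})\xi'+2c\re^{-i\vartheta_\tau}Lw_1\xi'+\tfrac12Lw_2\xi'\label{three}
\end{align}
is attainable. The first term in (\ref{three}) converges to $\xi$. We show that the other two terms move to remote records and disappear in the sense of (L).

Fix an interval $[\alpha,\beta]\subset(s,t)$ which precedes all insertions in $L$. Since $(A,C)$ is observable, the analytic function $f(s'):=C\re^{(s'-s)A}\Theta u$ does not vanish identically on it. Put $\Lambda:=\int_\alpha^\beta f^\rT\rd Z$. For $0\le\tau<\alpha-s$ and $u'\in\mR^n$,
\[
[\Lambda,u'^\rT X(s+\tau)]=2i\int_\alpha^\beta f(s')^\rT C\re^{(s'-s-\tau)A}\Theta u'\,\rd s' ,
\]
and this is nonzero at $\tau=0$, $u'=u$. By (\ref{Weyl}), $w_l^\dagger\Lambda w_l=\Lambda+\gamma_{l,\tau}$, with $|\gamma_{l,\tau}|\to\infty$ as $\tau\to0$ for $l=1,2$. The positive function $\chi(Z):=\re^{-\Lambda^2}$ of the record commutes with $L$. The spectral theorem therefore gives
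\[
\|\chi(Z)Lw_l\xi'\|\le\|L\|\,\big\|\re^{-(\Lambda+\gamma_{l,\tau})^2}\xi'\big\|\to0 .
\]
By (L), $\xi$ is attainable. This completes the induction, and $E'$ is good.

\emph{Step 4: all operators.} Start with the good subspace $E_0:=\ran S^\rT$ and put $E_{k+1}:=E_k'$. The orthogonal complements satisfy
\[
E_0^\perp=\ker S,\qquad E_{k+1}^\perp=\{x\in E_k^\perp:\ Ax\in E_k^\perp+\ran B\}.
\]
They stabilize at a subspace of $\cV=\{0\}$, so $\mR^n$ is good.

The set of bounded $G$ with $\re^{cG}\in\cM$ for all $c\in\mC$ is a complex vector space, by the Lie product formula. It is closed under strong limits of sequences. It contains the span of the Weyl operators, which is an irreducible $*$-algebra. By the Kaplansky density theorem and separability of $\cH_0$, it contains every bounded operator.

If $K$ has finite rank, then $K+\epsilon I$ is invertible with finite spectrum for all small $\epsilon>0$, and so has a bounded logarithm. Hence $K\in\cM$. Every bounded operator is the strong limit of a sequence of finite rank operators, which completes the proof.
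\end{IEEEproof}

\section{SUPPORT OF THE POSTERIOR STATE}\label{sec:supp}

We can now prove the main result.

\begin{thm}\label{th:main}
Suppose that (A1), (A2) hold, $\Psi\in L^1(\mR^d)$ is nonzero, and $(A,B,S)$ is strongly observable. Then, for every $t>0$ and every initial state $\varpi$:
\begin{itemize}
\item[(a)] $\mathrm{supp}\,\rho_t$ contains all pure states;
\item[(b)] if the detection is imperfect, $\mathrm{supp}\,\rho_t$ is the set of all density operators on $\cH_0$;
\item[(c)] if the detection is perfect and $\varpi$ is pure, $\mathrm{supp}\,\rho_t$ is the set of all pure states.\hfill$\square$
\end{itemize}
\end{thm}

\begin{IEEEproof}
By Theorem~\ref{th:ins}, $j_t(K)j_0(K_0)\xi_0$ is attainable for all bounded $K$ and $K_0$. Take $K_0=|\psi\rangle\langle\phi|$, where $\psi$ is a pure Gaussian state, to be chosen later, and $\langle\phi,\varpi\phi\rangle>0$. Then $\sigma_0:=\sigma[j_0(K_0)\xi_0]$ is a positive multiple of the unnormalized filter of the linear system started at $\psi$. For each $K$, we have $K\sigma_0K^\dagger\in\cS$ almost surely.

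Finite rank operators form a separable set in the operator norm. Hence, for almost every record, the inclusion holds for all finite rank $K$ at once. Any such record with $\sigma_0\ne0$ shows that $\mathrm{supp}\,\rho_t$ contains all states whose rank is finite and at most that of $\sigma_0$. This proves (a).

Under perfect detection, the unmeasured channels are uncoupled and stay in the vacuum state. A pure state then remains pure, which gives (c).

For (b), it is enough to choose $\psi$ so that the linear posterior state has infinite rank. That state is Gaussian, and the real part $\Sigma$ of its covariance matrix satisfies \cite{NY,WM}, \cite[Theorem 3]{V16}
\[
\dot\Sigma=A\Sigma+\Sigma A^\rT+BB^\rT-(\Sigma C^\rT+BF^\rT)(\Sigma C^\rT+BF^\rT)^\rT .
\]
Put $\Xi:=\Sigma+i\Theta\succcurlyeq0$. By Williamson's normal form, a Gaussian state is pure if $\Xi$ has rank $n/2$. If the rank of $\Xi$ is larger, the state has a thermal factor and hence infinite rank.

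By (\ref{PR}), $\Sigma C^\rT+BF^\rT=\Xi C^\rT+B\Omega F^\rT$. Using (\ref{PR}) again, together with $\Omega-\Omega F^\rT F\Omega=\Pi\Omega\Pi$, we obtain
\[
\dot\Xi=M\Xi+\Xi M^*+\Delta,\qquad M:=A-B\Omega F^\rT C-\tfrac12\Xi C^\rT C,\qquad \Delta:=B\Pi\Omega\Pi B^\rT\succcurlyeq0 .
\]
Here $\Delta\neq0$, since its real part is $B\Pi B^\rT$. Let $\dot Y=MY$ with $Y(0)=I_n$. Then
\[
\Xi(t)=Y(t)\Big(\Xi(0)+\int_0^tY(s)^{-1}\Delta\,(Y(s)^{-1})^*\rd s\Big)Y(t)^* .
\]
By continuity of the integrand at $s=0$, the kernel of the middle factor lies in $\ker\Xi(0)\cap\ker\Delta$. The rank of $\Xi(t)$ therefore exceeds $n/2$ unless $\ran\Delta\subset\ran\Xi(0)$.

In canonical coordinates, the matrices
\[
\frac12\begin{bmatrix}cI_{n/2}&iI_{n/2}\\-iI_{n/2}&c^{-1}I_{n/2}\end{bmatrix},\qquad c=1,2,
\]
belong to pure Gaussian states, and their ranges intersect trivially. At least one of these ranges does not contain $\ran\Delta$, and we take $\psi$ to be the corresponding state. Finite rank states are dense, so (b) follows.
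\end{IEEEproof}

For the converse, we use an excess noise condition.

\begin{itemize}
\item[(A3)] For all $b\in\ran B$ and $y\in\mR^r$, there is $g\in\mR^m$ with $Bg=b$, $Fg=y$, $BJg=0$ and $FJg=0$.
\end{itemize}

It says that the system noise and the measurement noise have classical components in all their directions. If $B\ne0$, the choice $b\neq0$, $y=0$ shows that the detection is imperfect. The scheme (\ref{het}) with $\eta<1$ satisfies (A3): take $g_1=y_1$, $g_5=y_2$ and $g_2=g_4=0$, then choose $g_3$ so that $BJg=0$, and $g_6$ so that $Bg=b$.

\begin{thm}\label{th:conv}
Suppose that (A3) holds and $\cV\ne\{0\}$. Let $\varpi$ be a Gaussian state with $\Sigma+i\Theta\succ0$. Then, for every $t>0$, there is a nonzero vector $e\in\cV$, independent of $\Psi$, such that almost surely
\begin{equation}\label{bound}
|\Phi(t,u)|\le\exp\big(-\tfrac12(u^\rT e)^2\big),\qquad u\in\mR^n .
\end{equation}
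Consequently, under (A1)--(A3), the posterior state has full support for all initial states and all $t>0$ if and only if $\Psi\ne0$ and $(A,B,S)$ is strongly observable.\hfill$\square$
\end{thm}

\begin{IEEEproof}
Choose a nonzero $x_0\in\cV$ with $\Sigma-x_0x_0^\rT+i\Theta\succcurlyeq0$. There is a matrix $L$ with $(A+BL)\cV\subset\cV$. The path $x(s):=\re^{s(A+BL)}x_0$ stays in $\cV\setminus\{0\}$. By (A3), there is a continuous function $g$ with
\[
Bg=BLx,\qquad Fg=-Cx,\qquad BJg=0,\qquad FJg=0 .
\]

We can choose the purification of $\varpi$ so that $X(0)=X'+\theta x_0$. Here, $X'$ is in a Gaussian state with covariance matrix $\Sigma-x_0x_0^\rT+i\Theta$. The operators $\theta,\theta'$ are the quadratures of an independent auxiliary mode, with $[\theta',\theta]=2i$ and $(\theta-i\theta')\xi_0=0$. Put
\[
\Gamma:=\theta+W(g),\qquad \Gamma':=\theta'+W(Jg),\qquad \kappa:=1+\|g\|^2 .
\]
Then $[\Gamma',\Gamma]=2i\kappa$ and $(\Gamma-i\Gamma')\xi_0=0$. By the Stone--von Neumann theorem, $\cH$ splits into a tensor product whose first factor carries $\Gamma$ and $\Gamma'$. The vector $\xi_0$ is a product vector, in which $\Gamma$ is centred Gaussian with variance $\kappa$.

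Since $BJg=0$ and $FJg=0$, the operator $\Gamma$ commutes with all $X(s)$ and $Z(s)$. As in (\ref{comm}),
\[
[\Gamma',X(s)]=2ix(s),\qquad [\Gamma',Z(s)]=2i\int_0^s(Cx+Fg)=0 .
\]
Because $Sx\equiv0$, the operators $SX(s)$, $D_1$ and $Z(s)$ act on the second factor. So does
\[
Q:=u^\rT X(t)-\beta\Gamma,\qquad \beta:=u^\rT x(t)/\kappa ,
\]
which also commutes with the record. With $\xi:=D_1\xi_0$, it follows that
\[
\Big|\int\phi\,\Phi(t,u)\,\rd\bP\Big|=\re^{-\beta^2\kappa/2}\,\big|\langle\xi,\phi(Z)\re^{iQ}\xi\rangle\big|\le\re^{-\beta^2\kappa/2}\int|\phi|\,\rd\bP
\]
for all bounded measurable complex $\phi$. This gives (\ref{bound}) with $e:=x(t)/\sqrt\kappa$ for each $u$, and for all $u$ at once by continuity.

The inequality (\ref{bound}) defines a closed set of states. This set excludes the states which are sufficiently squeezed in $e^\rT X$, so the support is not full. If $\Psi=0$, a Gaussian initial state stays Gaussian, and again the support is not full. The remaining implication is Theorem~\ref{th:main}(b).
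\end{IEEEproof}

As an illustration, consider a chain of $l$ unit masses with positions $q_1,\dots,q_l$, whose stiffness matrix is tridiagonal with nonzero off-diagonal entries. Let $q_1$ be measured by the scheme (\ref{het}) with $0<\eta<1$. Add any nonzero potential $V(q_k)$ with an integrable Fourier transform. The linear chain is observable and controllable from its first site, so (A1)--(A3) hold.

If $k=l$, the identity $q_l\equiv0$ forces $q_{l-1}\equiv0,\dots,q_1\equiv0$ in turn, so $\cV=\{0\}$. If $k<l$, the masses beyond $k$ can oscillate while a suitable force on the first mass holds $q_k$ at zero, so $\cV\ne\{0\}$. The support is therefore full for all initial states exactly when $k=l$. This includes a single particle, $k=l=1$.

\section{RECURRENCE AND LIMITS OF GAUSSIAN APPROXIMATIONS}\label{sec:gauss}

Let $\mathcal P$ be the set of states with a nonnegative QPDF. It contains all mixtures of Gaussian states, with any number of components. Put
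\[
\delta(\varrho):=\inf_{\varrho'\in\mathcal P}\|\varrho-\varrho'\|_1\le2 .
\]

\begin{thm}\label{th:dense}
Suppose that the assumptions of Theorem~\ref{th:main} hold and the detection is imperfect.
\begin{itemize}
\item[(a)] For all $t>0$ and $\epsilon>0$, the event $\delta(\rho_t)>2-\epsilon$ has positive probability.
\item[(b)] Suppose also that $A$ is Hurwitz, $\int|v||\Psi(v)|\rd v<\infty$ and $\Tr(\varpi X^\rT X)<\infty$. Then, almost surely, every density operator is a trace norm limit point of the sequence $\rho_1,\rho_2,\dots$, and $\limsup_{k\to\infty}\delta(\rho_k)=2$.\hfill$\square$
\end{itemize}
\end{thm}

\begin{IEEEproof}
For (a), we use number states as witnesses of negativity, as in \cite{CEG}. In canonical coordinates, let $P_k$ be the projection onto the $k$th number state of the first mode. For $\varrho'\in\mathcal P$, the QPDF $\mho$ of this mode is a probability density on $\mR^2$ bounded by $1/\pi$, and
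\[
\Tr(\varrho'P_k)=2(-1)^k\int_{\mR^2}\mho(x)\,\re^{-|x|^2}L_k(2|x|^2)\,\rd x ,
\]
where $L_k$ is the Laguerre polynomial. The functions $\re^{-y/2}L_k(y)$ are bounded by $1$ on $y\ge0$. They tend to zero as $k\to\infty$, uniformly on $y\ge y_0$, for each $y_0>0$ \cite[Lemma 1.5.3]{T}. Hence $\epsilon_k:=\sup_{\varrho'\in\mathcal P}\Tr(\varrho'P_k)\to0$. Any state $\varrho$ with $\Tr(\varrho P_k)=1$ satisfies $\delta(\varrho)\ge2(1-\epsilon_k)$. As $\delta$ is continuous, (a) follows from Theorem~\ref{th:main}(b).

For (b), recall that $(\rho_k)$ is a homogeneous Markov chain with respect to the measurement filtration, by the cocycle property of the evolution; see \cite{BH}. For a nonempty open set $O$ of states, let $p_O(\varpi)$ be the probability that $\rho_1\in O$ when the initial state is $\varpi$.

The unnormalized filter depends linearly and positively on $\varpi$ and preserves the trace on average. It is therefore continuous in $\varpi$ in the norm $\int\|\cdot\|_1\rd\bQ$. By Fatou's lemma, $p_O$ is lower semicontinuous. It is positive by Theorem~\ref{th:main}(b), so it is bounded away from zero on each of the sets
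\[
\mathcal K_c:=\{\varrho:\ \Tr(\varrho X^\rT X)\le c\}.
\]
These sets are compact, because $X^\rT X$ has compact resolvent.

Next, (\ref{lin}) and (\ref{Weyl}) give
\[
[X(t),\re^{iv^\rT SX(s)}]=-2\re^{(t-s)A}\Theta S^\rT v\,\re^{iv^\rT SX(s)},\qquad s\le t .
\]
The evolution $D_1$ is unitary, so Duhamel's formula yields, for each entry $X_l$,
\[
\|X_l(t)D_1\xi_0\|\le\|X_l(t)\xi_0\|+2\int_0^\infty\|\re^{sA}\Theta\|\,\rd s\int|v||\Psi(v)|\,\rd v .
\]
The right-hand side is bounded in $t$, since $A$ is Hurwitz. Hence the expectation of $\Tr(\rho_kX^\rT X)$ is bounded in $k$. By Fatou's lemma, almost every trajectory visits some $\mathcal K_c$ infinitely often, and thus $\sum_kp_O(\rho_k)=\infty$.

L\'evy's conditional Borel--Cantelli lemma shows that $O$ is visited infinitely often almost surely. Letting $O$ run through a countable base proves the first assertion of (b). The second follows from the proof of (a).
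\end{IEEEproof}

Part (b) applies, for example, to a single harmonic oscillator damped by a bath at any temperature, with heterodyne detection of its position at any positive efficiency and a finite energy initial state. It is enough to shift the ground level by any nonzero amount. The projection onto that level has the form of the integral in (\ref{h0}), with $d=n=2$ and a Gaussian $\Psi$.

Theorem~\ref{th:dense} bears on the error analysis left open in \cite{V16}. Under its assumptions, no Gaussian or multi-Gaussian filter, understood as a mixture of Gaussian states, has an almost sure trace norm error bound below the trivial value $2$, however small $\Psi$ is. This does not exclude small errors in the mean, or outside an event of small probability.

\section{CONCLUSION}\label{sec:conc}

For linearly coupled quantum stochastic systems with a nonzero integrable $\Psi$ and the rank conditions (A1), (A2), strong observability makes every density operator approachable by the filter under imperfect detection. Under the excess noise condition (A3), this criterion is exact. It depends on which variables enter the nonlinearity, but not on its size or shape. For stable systems with finite moments as in Theorem~\ref{th:dense}, one record almost surely brings the filter arbitrarily close to every state.

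The proofs give no lower bound on the probabilities involved, which we expect to be very small for weak nonlinearities. Measurement of a single quadrature is not covered, since (A1) and (A2) require two channels. Periodic and polynomial potentials, whose Fourier transforms are not integrable functions, are not covered either.

\end{document}
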